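# Every-Agent Convergence in Cooperative Decentralized MARL: Logarithmic Time Is Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

## Abstract

Localized actor–critic methods are designed so that an agent's cost depends on its neighborhood and not on the number $N$ of agents. Their usual guarantees, however, are network averages, which say nothing about a given agent until the iteration count is of order $N$. We determine the dependence on $N$ that convergence of every agent requires. Call an agent unsettled if the expected norm of its own projected gradient at the output policy exceeds $\epsilon$. We give a decentralized first-order method that leaves at most $Ne^{-T/T_\epsilon}$ agents unsettled after $T$ iterations, with $T_\epsilon$ independent of $N$, on any bounded-degree network with summable influence. Our main theorem is a converse. On every bounded-degree expander, any learner whose information travels $R$ hops leaves $Ne^{-O(R)}$ agents unsettled on some cooperative problem with one state, two actions and softmax policies. This holds with exact local models, unlimited computation, shared randomness, and a server that sees the whole problem and broadcasts $Ne^{-O(R)}$ bits. Size-independent convergence of every agent is therefore impossible, even to a stationary point of a common objective, and the optimal iteration count at fixed accuracy is $\Theta(\log N)$.

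## 1 Introduction

In a networked Markov decision process (MDP), agents sit on the nodes of a graph and interact through local transitions and rewards. The influence of one agent on another's value decays with distance, so policy gradients can be estimated from finite-hop information (Qu et al., 2020; Lin et al., 2021). The hope behind this line of work is that an agent in a huge network learns as fast as an agent in a small one.

Anonymous (2026) combines finite-hop inputs with trainable neural critics and obtains input dimensions and message counts that do not grow with $N$. The costs in that analysis are charged to each agent, while the accuracy is measured for the team. With exact gradients, its stationarity bound allows $O(N/(\epsilon^2T))$ agents to remain $\epsilon$-far from stationarity after $T$ iterations. This paper asks whether the accuracy can also be given to each agent, at a cost independent of $N$. Table 1 compares the known guarantees.

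Table 1: **Related guarantees.** The settings differ (Appendix A.1).

| Work | Criterion | Result |
|---|---|---|
| Wang et al. (2026) | Network average | Stationarity above a floor |
| Anonymous (2026) | Network average | Stationarity and policy gap above a floor |
| Zhou et al. (2023) | Worst agent, time average | Nash regret up to localization and approximation errors |
| Balliu et al. (2025) | All nodes at once, discrete labels | $\log^{O(1)}N$ rounds with unrestricted local computation |
| **This work** | Worst agent, time average | $O(\log N)$ first-order iterations with no floor; $\Omega(\log N)$ for all decentralized learners |

One might expect a positive answer. Stationarity is a local condition, the agents share an objective, and each contributes a bounded amount to it. Moreover, the criterion lets an agent fail with small probability. This defeats the usual lower bounds, which force a signal along a long chain, because shared randomness can break the chain at a random place.

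The answer is nevertheless negative. Our contributions are as follows.

- **A lower bound for all decentralized learners.** On every bounded-degree expander, information must travel $\Omega(\log N)$ hops before every agent is stationary to accuracy $1/250$ (Theorem 5.2). The hard instances have no dynamics, so neither faster spatial decay nor a better critic can help.
- **A matching first-order method.** Agents that keep failing to converge gain priority, and a thin shell of agents around them pauses. The number of unsettled agents then falls exponentially in $T$ (Theorem 4.2). No gradient domination or critic approximation assumption is needed.
- **The cost of accuracy.** Our constant $T_\epsilon$ is polynomial in $1/\epsilon$ and in the size of a neighborhood of radius $\widetilde O(1/\epsilon)$. Every rule for choosing step sizes needs at least as many iterations as there are agents in a neighborhood of radius $\Omega(1/\epsilon)$ (Proposition 5.5).

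## 2 Problem Formulation and Preliminaries

We recall the networked model, state the per-agent criterion, and record the locality of the objective.

### 2.1 Networked MDP and per-agent stationarity

Let $\mathcal G$ be a connected graph on $N\ge2$ agents with maximum degree $\Delta$. Write $\mathcal N_i^r$ for the $r$-hop neighborhood of $i$, and $n_r:=\max_i|\mathcal N_i^r|$. Local state and action spaces are finite. Transitions and policies factor as

$$P(s'\mid s,a)=\prod_iP_i(s_i'\mid s_{\mathcal N_i^1},a_{\mathcal N_i^1}),\qquad \pi_\theta(a\mid s)=\prod_i\pi_{\theta_i}(a_i\mid s_{\mathcal N_i^b}).$$

Each $\theta_i$ lies in a compact convex set $\Theta_i$ of diameter at most $D_\Theta$. The reward $r_j\in[-1,1]$ depends on the states and actions in $\mathcal N_j^{r_R}$. For a fixed initial law and a discount $\gamma\in(0,1)$, let

$$J_j(\theta):=\mathbb E_\theta\sum_{t\ge0}\gamma^tr_j(S_t,A_t),\qquad F:=\sum_jJ_j .$$

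With $\Pi_i$ the Euclidean projection onto $\Theta_i$, the gradient mapping of agent $i$ at step size $\eta$ is

$$G_i(\theta):=\eta^{-1}\big(\Pi_i(\theta_i+\eta\nabla_iF(\theta))-\theta_i\big).$$

**Definition 2.1** (Unsettled agent). Agent $i$ is *$\epsilon$-unsettled* under a random output $\widehat\theta$ if $\mathbb E\|G_i(\widehat\theta)\|>\epsilon$. An iterative method outputs $\widehat\theta=\theta_\tau$, with $\tau$ uniform on $\{0,\dots,T-1\}$ and independent of the run.

In this normalization, Proposition E.17 of Anonymous (2026) with exact gradients reads $\sum_i\mathbb E\|G_i(\theta_\tau)\|^2=O(N/(\eta T))$.

### 2.2 Summable influence

Put $\ell_t:=r_R+(1+b)t$. For *one-state* instances, in which every local state space is a singleton, put $\ell_t:=r_R$. Let $\psi_i:=\nabla_{\theta_i}\log\pi_{\theta_i}$.

**Assumption 2.2** (Regularity and growth). (i) The local policies are positive and $C^2$ in $\theta_i$, with $\|\psi_i\|\le L_\psi$ and $\|\nabla\psi_i\|\le L_\psi$ for some $L_\psi\ge1$. (ii) There are $C_0$ and $\varsigma<1$ with $\gamma^tn_{\ell_t}\le C_0\varsigma^t$ for all $t\ge0$.

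Clause (ii) holds uniformly in $N$ for one-state instances and for graph families of subexponential growth. It holds on all graphs when $\gamma^{1/(1+b)}(\Delta-1)<1$, which is condition (99) of Anonymous (2026).

Set $L_F:=2L_\psi^2C_0/(1-\varsigma)^2$, and fix $\eta\le1/L_F$ throughout. Since $C_0\ge1$ and $\varsigma\ge\gamma$, we have $\eta\le1-\gamma$. Let $J_j^H$ be the return truncated after time $H$, and $F^H:=\sum_jJ_j^H$.

**Lemma 2.3** (Locality of the objective). *Under Assumption 2.2 there are numbers $\beta_{ij}\ge0$ with $\sum_j\beta_{ij}\le L_F$ such that, for every $H$:*

1. *$J_j^H$ depends only on the blocks $\theta_i$ with $i\in\mathcal N_j^{\ell_H}$;*
2. *$|v^\top\nabla^2J_j^H\,v|\le\sum_{i\in\mathcal N_j^{\ell_H}}\beta_{ij}\|v_i\|^2$ for every $v$;*
3. *$\|\nabla_iF\|,\|\nabla_iF^H\|\le L_F$, and $\|\nabla_iF-\nabla_iF^H\|\le L_\psi C_0\sum_{t>H}(t+1)\varsigma^t$.*

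Appendix B contains the proof.

## 3 The Prioritized Localized Actor

This section fixes the parameters, specifies what the actor needs from its gradient estimates, and gives the update.

### 3.1 Parameters and gradient estimates

For a target $\epsilon\in(0,1]$, let $\delta:=\epsilon/(2+7L_F)$ and $q:=\lceil1/\delta\rceil$. Choose $H=O(\log(1/\delta))$ so that the last bound in Lemma 2.3 is at most $\delta/16$. Set

$$\kappa:=\max\{1,\ell_H\},\qquad n:=n_{2q\kappa},\qquad \Lambda:=qn,\qquad T_0:=\lceil C_1q^4n^2\rceil,$$

where $C_1:=\frac4\eta\big(\frac2{1-\gamma}+1+L_F(1+D_\Theta)^2\big)$. All of these are bounded independently of $N$.

Let $\mathcal H_t$ be the history before the samples of iteration $t$ are drawn. We require estimates $h_{i,t}$ with

$$\Pr\big(\|h_{i,t}-\nabla_iF(\theta_t)\|>\delta/8\ \big|\ \mathcal H_t\big)\le1/T_0. \tag{1}$$

The errors may be biased and correlated across agents. Any critic that meets (1) can be used.

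### 3.2 Actor update

**Algorithm 1** Prioritized Localized Actor

1. **Input:** a number of phases $K$ and an initial point $\theta_0$. Set every priority $\omega_i:=1$.
2. **For** each of the $K$ phases:
   - Each agent computes $\lambda_i(r):=\max_{j\in\mathcal N_i^r}\lfloor\log_\Lambda\omega_j\rfloor$ for $0\le r\le2q\kappa$.
   - **For** each sweep $s=1,\dots,q$, call $i$ *active* if $\lambda_i(2s\kappa)=\lambda_i(2(s-1)\kappa)$, and run $T_0$ iterations of the following step.
     - Form $\theta_i^+:=\Pi_i(\theta_{i,t}+\eta h_{i,t})$, and call $i$ *restless* if $\|\theta_i^+-\theta_{i,t}\|>\eta\delta$.
     - Agents that are active and restless move to $\theta_i^+$. All others stay.
   - Set $\omega_i\leftarrow(1+\chi_i)\omega_i$, where $\chi_i$ is the fraction of this phase's iterations in which $i$ was restless.
3. **Output:** $\theta_\tau$, where $T:=KqT_0$.

The values $\lambda_i(r)$ are found by $2q\kappa$ rounds of exchanging one integer with each neighbor. Priorities are never normalized over the network. The inactive agents form a shell that shields a region of high priority from the updates outside it. The shell moves from one sweep to the next, so that its cost is shared.

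## 4 Finite-Time Convergence Analysis

We first show that (1) can always be met, and then bound the number of unsettled agents. Constants in $O(\cdot)$ depend on $\eta$ and the local parameters of Section 2, never on $N$.

**Proposition 4.1** (Local gradient estimates). *Under Assumption 2.2, condition (1) can be met with $O(\delta^{-2}\log T_0)$ episodes of $H+1$ steps per iteration. Agent $i$ uses only its own scores and the rewards observed in $\mathcal N_i^\kappa$.*

**Theorem 4.2** (Exponential decay of the unsettled fraction). *Under Assumption 2.2 and condition (1), Algorithm 1 leaves at most*

$$N\exp(-T/T_\epsilon)$$

*agents $\epsilon$-unsettled, where*

$$T_\epsilon:=qT_0/\delta=O\big(\epsilon^{-6}n_{2q\kappa}^2\big),\qquad 2q\kappa=O\big(\epsilon^{-1}\log(2/\epsilon)\big).$$

*In particular, $\max_i\mathbb E\|G_i(\theta_\tau)\|\le\epsilon$ whenever $T>T_\epsilon\ln N$.*

The proofs are in Appendices B and C. At fixed accuracy, the numbers of episodes, messages and updates per agent are all $O(\log N)$.

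## 5 Lower Bounds

We first show that no decentralized learner improves on the dependence on $N$ in Theorem 4.2, and then consider the dependence on $\epsilon$.

### 5.1 Dependence on the network size

A *binary instance* is a one-state instance with actions $\pm1$, with $\Theta_i=[-1,1]$, and with softmax policies $\pi_{\theta_i}(a_i)\propto e^{a_i\theta_i}$. It is specified by its rewards, and it satisfies Assumption 2.2 for every $\gamma$.

**Definition 5.1** (Learner). An *$(R,B)$-learner* draws a shared random seed independently of the instance. A server sees the seed and all reward functions, and broadcasts $B$ bits. Agent $i$ outputs a function of the seed, the broadcast and $(r_j)_{j\in\mathcal N_i^R}$. All maps are measurable and may depend on $\mathcal G$ and on $i$.

The seed can carry all sampling randomness and the index $\tau$. Hence $T$ iterations of any method that observes and communicates over $O(1)$ hops per iteration form an $(O(T),0)$-learner. Algorithm 1 is such a method. The algorithm of Anonymous (2026) with critic radius $\kappa_c$ is a $(2\kappa_cT,0)$-learner. The definition also covers a depth-$R$ graph neural network whose $B$ bits of shared weights were trained centrally on the instance itself.

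**Theorem 5.2** (Main theorem). *Let $\mathcal G$ have maximum degree $\Delta$, and let the second smallest eigenvalue of its Laplacian be at least $g>0$. There are constants $k$ and $C$, depending only on $\Delta$ and $g$, with the following property. Let $R\ge0$ and*

$$N_R:=\lfloor Ne^{-C(R+1)}\rfloor .$$

*For every $(R,B)$-learner with $B\le10^{-4}N_R$, there is a binary instance with reward radius $k$ on which at least $N_R/50$ agents are $\frac1{250}$-unsettled.*

Appendix D gives the proof, which has three parts. First, we take a parity recursion on a randomly labelled binary tree that no function of the labels solves, even approximately. Second, we turn it into a team problem. Each agent is rewarded for responding to averages over many copies of its inputs, and it serves as an input to far fewer agents, so its own reward dominates its gradient. Third, we place the copies along a branching random walk in $\mathcal G$ and show that averaging over them removes everything a local learner can use except the labels. A stationary output would then solve the recursion.

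**Corollary 5.3** (Optimal dependence on $N$). *Fix $\epsilon\le1/250$ and a family of graphs as in Theorem 5.2. Among methods using $O(1)$ hops per iteration, the least number of iterations that settles every agent on all binary instances of reward radius $k$ is $\Theta(\log N)$.*

Indeed, settling every agent forces $N_R=0$, and Theorem 4.2 gives the upper bound. In particular, the algorithm of Anonymous (2026) needs $\kappa_cT=\Omega(\log N)$ to settle every agent, whatever its critic and sample budgets.

The same construction applies to equilibria. Giving agent $i$ the local payoff $\sum_{j\in\mathcal N_i^k}J_j$ defines an exact potential game with potential $F$.

**Corollary 5.4** (Nash gaps). *Under the hypotheses of Theorem 5.2, let the learner output arbitrary mixed actions. On some one-state, two-action game of this form, at least $N_R/50$ agents have expected best-response gain above $1/50$.*

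Thus the averaged Nash regret of Zhou et al. (2023) cannot be driven to zero, uniformly over instances, with an iteration count and a communication radius independent of $N$.

### 5.2 Dependence on the accuracy

A *step-size rule* performs $\theta_{i,t+1}=\Pi_i(\theta_{i,t}+\eta_{i,t}\nabla_iF(\theta_t))$ with arbitrary $\eta_{i,t}\in[0,\eta]$. The steps may be random, adaptive, and chosen centrally with full knowledge of the instance. Algorithm 1 with exact gradients is such a rule.

**Proposition 5.5** (Step-size rules). *Let $A:=4^{-\Delta-1}/(1-\gamma)$, and let $r\ge0$ be an integer with $r+1\le A/(12\epsilon)$. On every graph there are a one-state instance and an initial point on which any step-size rule that leaves no agent $\epsilon$-unsettled needs $T\ge n_r$. The instance has $r_R=1$, four actions per agent, and satisfies Assumption 2.2.*

The proof is in Appendix E. On expanders this gives $T\ge\min\{N/2,e^{\Omega(1/\epsilon)}\}$, while $T_\epsilon\le e^{\widetilde O(1/\epsilon)}$ on all bounded-degree graphs.

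## 6 Conclusion

Local interactions and a common objective let the average agent converge in a time independent of the network size. They do not give this to every agent. On expanders the best worst-case fraction of unsettled agents is $e^{-\Theta(T)}$, so logarithmic time is required, and a local priority rule attains it.

## A Related Work and Limitations

### A.1 Related work

**1) Localized reinforcement learning.** We use the model of Anonymous (2026), which builds on Qu et al. (2020). Wang et al. (2026) measure stationarity by the network average of the squared gradient mapping. The worst-agent, time-averaged criterion is due to Zhou et al. (2023), who state a size-independent bound for it up to localization and approximation errors. By Corollary 5.4, such a bound must retain a residual term or an instance-dependent constant. Shihab (2026) proves a round lower bound for computing values, using two instances that differ at a distant machine.

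**2) Local optimization of a potential.** Balliu et al. (2025) make all nodes locally optimal at once in polylogarithmically many rounds, with unrestricted messages and local computation. The lower bounds they report for bounded-degree locally optimal cut are $\Omega(\log N)$ for deterministic algorithms and $\Omega(\log\log N)$ for randomized ones. Those bounds require all nodes to succeed together, whereas ours allows each agent a constant expected error. Conley and Tamuz (2020) use a potential argument for locally optimal colorings of measure-preserving graphs. Gallay and Slijepčević (2012) study how energy arriving from far away can delay local convergence in gradient systems, which is the effect behind Proposition 5.5.

**3) Techniques.** Lemma D.1 is a robust form of a known phenomenon: parity recursions are not endogenous in the sense of Aldous and Bandyopadhyay (2005). Simon and Tomkowicz (2018) use a parity rule to exclude approximate measurable equilibria in a general-sum Bayesian game. The resampling argument follows Gamarnik and Sudan (2017), and Lemma D.2 is related to the correlation bounds of Backhausz et al. (2015). What we add is the realization of such a recursion by a *common* objective with bounded local rewards on a given finite expander. Algorithm 1 combines multiplicative weights (Freund and Schapire, 1997) with cuts at a varying radius (Calinescu et al., 2001).

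### A.2 Limitations

Theorem 4.2 concerns stationarity, not the policy gap. It controls each agent at most iterations and does not make all agents stationary at the same iteration. The constants in Theorem 5.2 are large, and we do not characterize all graph families on which size independence fails. The lower bounds in $N$ and in $\epsilon$ are proved separately, and the second covers only step-size rules.

## B Locality and Gradient Estimation

*Proof of Lemma 2.3.* Write $r_{j,t}$ and $\psi_{i,t}$ for the reward and score at time $t$. Tracing the factorization backward, an action at time $t-s$ can affect $r_{j,t}$ only from within distance $\ell_s\le\ell_t$. So $e_{j,t}(\theta):=\mathbb E_\theta r_{j,t}$ depends only on the blocks in $\mathcal N_j^{\ell_t}$. This proves claim 1.

In differentiating $e_{j,t}$ along $v$, we may therefore set the other blocks of $v$ to zero. With $X:=\sum_{u\le t}\sum_{i\in\mathcal N_j^{\ell_t}}\langle v_i,\psi_{i,u}\rangle$, the likelihood-ratio formula gives

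$$\partial_ve_{j,t}=\mathbb E[r_{j,t}X],\qquad \partial_v^2e_{j,t}=\mathbb E[r_{j,t}(X^2+\partial_vX)]. \tag{2}$$

Each score has mean zero given the past, the current state and the other agents' current actions. The summands of $X$ are thus orthogonal, and

$$|\partial_v^2e_{j,t}|\le2L_\psi^2(t+1)\sum_{i\in\mathcal N_j^{\ell_t}}\|v_i\|^2 .$$

Claim 2 follows with $\beta_{ij}:=2L_\psi^2\sum_{t:\,\ell_t\ge\mathrm{dist}(i,j)}(t+1)\gamma^t$, and $\sum_j\beta_{ij}\le2L_\psi^2\sum_t(t+1)\gamma^tn_{\ell_t}\le L_F$. By (2), time $t$ contributes at most $L_\psi(t+1)\gamma^tn_{\ell_t}$ to $\|\nabla_iF\|$. This gives claim 3. ∎

*Proof of Proposition 4.1.* From one episode, form

$$\sum_{t\le H}\gamma^t\Big(\sum_{j\in\mathcal N_i^{\ell_t}}r_{j,t}\Big)\Big(\sum_{u\le t}\psi_{i,u}\Big).$$

Its mean is $\nabla_iF^H$ by (2), and its norm is at most $L_F$. For the average of $m$ independent episodes, the norm of the error has expectation at most $L_F/\sqrt m$. It changes by at most $2L_F/m$ when one episode changes. By McDiarmid's inequality, $m=O(\delta^{-2}\log T_0)$ makes it at most $\delta/16$ with probability at least $1-1/T_0$. Truncation adds at most $\delta/16$. ∎

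## C Proof of Theorem 4.2

Condition on the history at the start of a phase, and let $W:=\sum_i\omega_i$. We first prove

$$\mathbb E\sum_i\omega_i\chi_i\le3W/q. \tag{3}$$

A restless agent either is inactive or moves, and we bound the two cases separately. Both use the fact that, for $r\le2q\kappa$,

$$\sum_i\Lambda^{\lambda_i(r)}\le\sum_i\sum_{j\in\mathcal N_i^r}\omega_j\le nW. \tag{4}$$

*Step 1 (inactive agents).* The function $\lambda_i(\cdot)$ is nondecreasing and integer-valued, so agent $i$ is inactive in at most $\lambda_i(2q\kappa)-\lambda_i(0)$ sweeps. Agents for which this difference is at most one contribute at most $W/q$ to (3) while inactive. Every other agent satisfies

$$\omega_i<\Lambda^{\lambda_i(0)+1}\le\Lambda^{\lambda_i(2q\kappa)-1}.$$

By (4), their total priority is at most $nW/\Lambda=W/q$.

*Step 2 (moves).* Fix a sweep $s$, and define

$$w_j:=\Lambda^{\lambda_j((2s-1)\kappa)},\qquad \Psi:=\sum_jw_jJ_j^H .$$

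If $j\in\mathcal N_i^\kappa$, then $\mathcal N_i^{2(s-1)\kappa}\subseteq\mathcal N_j^{(2s-1)\kappa}\subseteq\mathcal N_i^{2s\kappa}$. Hence $w_j=w_i$ whenever $i$ is active and $j\in\mathcal N_i^\kappa$. Let $v_i$ be the displacement of agent $i$ at iteration $t$. Taylor's theorem and Lemma 2.3 give

$$\Psi(\theta_{t+1})-\Psi(\theta_t)\ge\sum_{i\text{ moves}}w_i\Big[\langle\nabla_iF^H(\theta_t),v_i\rangle-\tfrac{L_F}2\|v_i\|^2\Big].$$

For an agent that moves, the projection inequality gives $\langle h_{i,t},v_i\rangle\ge\|v_i\|^2/\eta$, and $\|v_i\|>\eta\delta$. If its estimate has the accuracy in (1), then $\|h_{i,t}-\nabla_iF^H\|\le\delta/4$, so the bracket is at least

$$\frac{\|v_i\|^2}{2\eta}-\frac{\delta\|v_i\|}4\ge\frac{\eta\delta^2}4 .$$

In every case the bracket is at least $-L_F(1+D_\Theta)^2$. By (1), each agent has at most one inaccurate estimate per sweep in expectation. Also, $\Psi$ varies by at most $\frac2{1-\gamma}\sum_jw_j$. Let $M_i$ count the moves of agent $i$ in the sweep. Summing over the sweep yields

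$$\mathbb E\sum_iw_iM_i\le C_1\delta^{-2}\sum_jw_j .$$

Since $\omega_i\le\Lambda w_i$, inequality (4) gives

$$\mathbb E\sum_i\omega_i\frac{M_i}{T_0}\le\frac{C_1q^2\Lambda n}{T_0}\,W\le\frac Wq .$$

Averaging over the sweeps and adding Step 1 proves (3).

*Step 3 (priorities).* By (3), each phase multiplies the expected total priority by at most $1+3\delta$. Let $Y_i$ be the sum of $\chi_i$ over the $K$ phases. Since $1+\chi\ge2^\chi$ on $[0,1]$, Jensen's inequality gives

$$\sum_i2^{\mathbb EY_i}\le Ne^{3\delta K}.$$

As $6\ln2>4$, at most $Ne^{-\delta K}=Ne^{-T/T_\epsilon}$ agents have $\mathbb EY_i>6\delta K$.

Consider any other agent. When it is not restless and its estimate is accurate, nonexpansiveness of $\Pi_i$ gives $\|G_i\|\le9\delta/8$. At all times $\|G_i\|\le L_F$. Therefore

$$\mathbb E\|G_i(\theta_\tau)\|\le\tfrac98\delta+L_F(6\delta+1/T_0)\le(2+7L_F)\delta=\epsilon .\qquad∎$$

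## D Proof of Theorem 5.2 and Corollary 5.4

Let $\bar p:=\tanh1$ for the theorem and $\bar p:=1$ for the corollary. In both cases $\bar p\ge1/2$, and the policy of agent $i$ is described by $z_i:=\mathbb E[A_i]/\bar p\in[-1,1]$. The expected one-step reward $\sum_j\mathbb Er_j$ is affine in $\mathbb E[A_i]$. Let $f_i$ be its slope, and put

$$\mathrm{loss}_i:=\tfrac12(1-z_i\operatorname{sgn}f_i)\,\mathbf 1\{|f_i|\ge\tfrac12\}\in[0,1].$$

When $\bar p=1$, the best-response gain is at least $|f_i|(1-z_i\operatorname{sgn}f_i)\ge\mathrm{loss}_i$. For binary instances,

$$|G_i|=\min\Big\{\frac{|f_i|\operatorname{sech}^2\theta_i}{1-\gamma},\ \frac{1-\theta_i\operatorname{sgn}f_i}{\eta}\Big\}\ge\frac{\mathrm{loss}_i}5,$$

because $\operatorname{sech}^21>2/5$, $\eta\le1$, and $\tanh$ is 1-Lipschitz. It thus suffices to find an instance on which $N_R/50$ agents have expected loss above $1/50$.

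### D.1 A recursion with no approximate solution

A *label* $\xi=(s,U_1,U_2)$ consists of a uniform sign and two uniform variables on $[-1,1]$, all independent. A *type* $x$ assigns independent labels to the nodes of the infinite rooted binary tree. Write $\xi(x)$ for its root label and $x^1,x^2$ for its two subtrees. For a measurable function $m$ from types to $[-1,1]$, define

$$(\Gamma m)(x):=s\,\operatorname{sgn}(m(x^1)-U_1)\,\operatorname{sgn}(m(x^2)-U_2),\qquad (s,U_1,U_2)=\xi(x).$$

**Lemma D.1.** *Every such $m$ satisfies $\mathbb E|m-\Gamma m|\ge1/8$.*

*Proof.* Let $\alpha:=\mathbb E|m-\Gamma m|$. Obtain $\widetilde x$ from $x$ by resampling each label independently with probability $p$, and put $a(p):=\mathbb E|m(x)-m(\widetilde x)|$. If $m$ depends on finitely many labels, $a$ is a polynomial. Approximating $m$ in $L_1$ by such functions shows that $a$ is always continuous. Clearly $a(0)=0$.

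For $t,t'\in[-1,1]$ and uniform $U$, we have $\mathbb E[\operatorname{sgn}(t-U)\operatorname{sgn}(t'-U)]=1-|t-t'|$. The two subtrees are independent, and a resampled root has a fresh sign. Hence

$$\mathbb E[(\Gamma m)(x)\,(\Gamma m)(\widetilde x)]=(1-p)(1-a(p))^2 .$$

Since $\Gamma m=\pm1$ almost surely, the triangle inequality gives

$$a(p)\ge1-(1-p)(1-a(p))^2-2\alpha .$$

Suppose $\alpha<1/8$. Then $a(1)>1/2$, so $a(p)=1/2$ for some $p$. At that $p$ we get $1/2\ge3/4-2\alpha$, a contradiction. ∎

### D.2 The random instance

Choose absolute constants, first an integer $M$, then an integer $D$, then $\varrho>0$, so that with $d:=2(D+M)$,

$$2000\big(M^{-1/2}+4D^{-1/2}+\varrho\big)+4000M/D\le10^{-3},\qquad d^2\varrho\le10^{-3}. \tag{5}$$

Let $\mathsf L$ be the Laplacian of $\mathcal G$, and define

$$k:=\lceil(2\Delta/g)\ln(1/\varrho)\rceil,\qquad \mathsf W:=\big(I-\mathsf L/(2\Delta)\big)^k .$$

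The matrix $\mathsf W$ is symmetric and stochastic, and its steps have length at most $k$. Its norm on mean-zero functions is at most $\varrho$, so

$$\mathsf W^\ell(i,j)\le1/N+\varrho^\ell . \tag{6}$$

Put $L:=1+\lceil\log_2n_R\rceil$. Choose $C=C(\Delta,g)$ so that $10^4n_{R+2k}d^{L+2}\le e^{C(R+1)}$ for all $R$. We may assume $N_R\ge1$, and then

$$N\ge10^4N_R\,n_{R+2k}\,d^{L+2}. \tag{7}$$

**The tree.** Let $\mathbb T$ be the infinite $d$-regular tree with oriented, two-colored edges in which every node has $D$ children and $M$ parents of each color $c\in\{1,2\}$. Write $\mathrm{ch}_c(v)$ for the children of $v$ of color $c$. Automorphisms are understood to preserve orientations and colors. They act transitively on the nodes.

Each node $v$ receives a mark $\zeta_v=(x_v,y_v)$, consisting of a type and a location in $\mathcal G$. At a fixed node $o$, draw a random type and an independent uniform location. Then proceed outward along the edges, using independent randomness:

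- the location takes one step of $\mathsf W$;
- on passing from $v$ to a child of color $c$, the type becomes $x_v^c$;
- on passing from $v$ to a parent of color $c$, the type is drawn with $c$-th subtree $x_v$ and all other labels fresh.

Along an edge of color $c$, the parent–child pair of marks has the same law whichever end is drawn first. Therefore this tree-indexed Markov chain can be generated outward from any node, and its law is invariant under automorphisms.

**The rewards.** Let $\phi(t):=\max\{-1,\min\{1,1000t\}\}$ and

$$\Phi(\xi,t_1,t_2):=s\,\phi(t_1-U_1)\,\phi(t_2-U_2).$$

Each node $v$ defines an instance $I_v$. If exactly one node $w$ within tree distance $L$ of $v$ has $y_w=j$, set

$$r_j(a):=a_j\,\Phi\Big(\xi(x_w),\ \frac1{\bar pD}\sum_{u\in\mathrm{ch}_1(w)}a_{y_u},\ \frac1{\bar pD}\sum_{u\in\mathrm{ch}_2(w)}a_{y_u}\Big).$$

Otherwise set $r_j:=0$. These rewards lie in $[-1,1]$ and have radius $k$.

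Until Appendix D.5, fix the values of the seed and the broadcast, so that the learner is a deterministic rule of radius $R$. Let $Z_v$ be the value $z_{y_v}$ that it outputs on $I_v$. This is a function of finitely many marks, and it is equivariant under automorphisms. In particular, the functions

$$\widetilde m(x,y):=\mathbb E[Z_v\mid\zeta_v=(x,y)],\qquad m(x):=\frac1N\sum_y\widetilde m(x,y)$$

do not depend on $v$.

### D.3 Averaging over copies

**Lemma D.2.** *The average $\overline Z_c:=\frac1D\sum_{u\in\mathrm{ch}_c(o)}Z_u$ satisfies*

$$\|\overline Z_c-m(x_o^c)\|_{L_2}\le M^{-1/2}+2D^{-1/2}+\varrho .$$

*Proof. Step 1 (an orthogonal decomposition).* Fix $u$, and let $\mathbb B$ be the ball of radius $L+1$ around it, whose marks determine $Z_u$. For a subtree $S$ with $u\in S\subseteq\mathbb B$, let $E_S$ be conditional expectation given $\zeta_S$. Generating the marks from $u$ shows that $\zeta_S$ and $\zeta_{S'}$ are conditionally independent given $\zeta_{S\cap S'}$. Thus $E_SE_{S'}=E_{S\cap S'}$.

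For $w\in\mathbb B\setminus\{u\}$, let $E_{-w}$ be this operator for the subtree obtained by deleting $w$ and everything beyond it. These are commuting orthogonal projections. Expand

$$I=\prod_{w}\big(E_{-w}+(I-E_{-w})\big).$$

If $w$ lies beyond $w'$, then $(I-E_{-w})E_{-w'}=0$. So a term survives only if the nodes carrying the factor $I-E_{-w}$ form, together with $u$, a subtree $S$. We obtain an orthogonal, equivariant decomposition $Z_u=\sum_SZ_{u,S}$. Here $Z_{u,S}$ is a function of $\zeta_S$, we have $Z_{u,\{u\}}=\widetilde m(\zeta_u)$, and

$$E_{S\setminus\{w\}}Z_{u,S}=0\quad\text{for every leaf }w\ne u\text{ of }S. \tag{8}$$

*Step 2 (terms that point toward $o$).* Let $u\in\mathrm{ch}_c(o)$. Say that $S\ne\{u\}$ *points to* a neighbor $v$ of $u$ if all nodes of $S$ farthest from $u$ lie on the $v$ side of the edge $uv$. A subtree points to at most one neighbor. Automorphisms fixing $u$ permute its $M$ parents of color $c$ transitively, and $\|Z_u\|_{L_2}\le1$. Hence the sum $X_u$ of the terms that point to $o$ has $\|X_u\|_{L_2}\le M^{-1/2}$. Write

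$$Z_u=\widetilde m(\zeta_u)+X_u+X_u',\qquad \|X'_u\|_{L_2}\le1 .$$

*Step 3 (the remaining terms are orthogonal across siblings).* Let $u\ne u'$ be in $\mathrm{ch}_c(o)$. Take terms $Z_{u,S}$ of $X'_u$ and $Z_{u',S'}$ of $X'_{u'}$. Let $h$ and $h'$ be the radii of $S$ and $S'$ about $u$ and $u'$, and assume $h\ge h'$ by symmetry.

Since $S$ does not point to $o$, it has a leaf $w$ at distance $h\ge1$ from $u$ on the side away from $o$. This leaf is at distance $h+2>h'$ from $u'$, so neither $w$ nor any node beyond it belongs to $S'$. Condition on the marks of $(S\cup S'\cup\{o\})\setminus\{w\}$. This fixes $Z_{u',S'}$, while $Z_{u,S}$ has conditional mean zero by the Markov property and (8). So the $X'_u$ are pairwise orthogonal, and their average has norm at most $D^{-1/2}$.

*Step 4 (locations).* Given $\zeta_o$, the nodes of $\mathrm{ch}_c(o)$ all have type $x_o^c$, and their locations are independent with law $\mathsf W(y_o,\cdot)$. The average of $\widetilde m(\zeta_u)$ is therefore within $D^{-1/2}$ in $L_2$ of $\sum_y\mathsf W(y_o,y)\widetilde m(x_o^c,y)$. Since $y_o$ is uniform and independent of $x_o$, the latter is within $\varrho$ of $m(x_o^c)$. Adding the four errors proves the lemma. ∎

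### D.4 The loss at the root

**Lemma D.3.** *On the instance $I_o$, every deterministic rule of radius $R$ has $\mathbb E\,\mathrm{loss}_{y_o}\ge0.048$.*

*Proof.* Let $\mathcal A$ be the event that:

1. no node $w\ne o$ within distance $L+1$ of $o$ has $y_w=y_o$;
2. the children of $o$ have distinct locations;
3. for each child $u$ of $o$, no node at distance $L$ or $L+1$ from $u$ has its location in $\mathcal N_{y_u}^R$.

At most $d^\ell$ nodes lie at distance $\ell$ from a given node. By (6) and a union bound,

$$\Pr(\mathcal A^c)\le\frac{5n_Rd^{L+2}}N+2d\varrho+d^2\varrho^2+2dn_R(d\varrho)^L\le0.01 .$$

The last step uses (5), (7) and $n_R(d\varrho)^{L-1}\le1$.

Work on $\mathcal A$. For a child $u$, the radius-$L$ balls around $o$ and $u$ differ only in nodes at distance $L$ or $L+1$ from $u$. By condition 3, $I_o$ and $I_u$ have the same rewards on $\mathcal N_{y_u}^R$. Thus agent $y_u$ outputs $Z_u$ on $I_o$ as well.

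By condition 1, the action of agent $y_o$ enters its own reward only as the leading factor. It enters at most $2M$ other rewards, those of the parents of $o$. Each of these contributes at most $1000/(\bar pD)\le2000/D$ in absolute value to the slope $f_{y_o}$. By condition 2, the $c$-th average in $r_{y_o}$ has mean $\overline Z_c$ and standard deviation at most $2D^{-1/2}$ under the output policy. As $\Phi$ is 1000-Lipschitz in each average,

$$\big|f_{y_o}-\Phi(\xi(x_o),m(x_o^1),m(x_o^2))\big|\le e:=\frac{4000M}D+1000\sum_{c=1}^2\Big(\frac2{\sqrt D}+|\overline Z_c-m(x_o^c)|\Big).$$

Lemma D.2 and (5) give $\mathbb Ee\le10^{-3}$, so $\Pr(e>1/2)\le0.002$.

Let $\sigma:=(\Gamma m)(x_o)$. The value of $\Phi$ above equals $\sigma$ unless $|m(x_o^c)-U_c|<10^{-3}$ for some $c$. This has probability at most $0.002$. Hence $\sigma f_{y_o}\ge1/2$ with probability at least $1-0.014$, and in that case $\mathrm{loss}_{y_o}=(1-\sigma Z_o)/2$.

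Finally, $\sigma$ is a function of $x_o$, and $\mathbb E[Z_o\mid x_o]=m(x_o)$. By Lemma D.1,

$$\mathbb E[1-\sigma Z_o]=\mathbb E|m-\Gamma m|\ge1/8 .$$

So the expected loss is at least $1/16-0.014>0.048$. ∎

### D.5 Many roots and the server

Take $N_R$ independent copies $\zeta^{(1)},\dots,\zeta^{(N_R)}$ of the marked tree, with root locations $i_a$ and root instances $I^{(a)}$. Say that a copy *occupies* the locations of the nodes within distance $L$ of its root. Define the instance $I$ by giving agent $j$ its reward from $I^{(a)}$ if copy $a$ alone occupies $j$, and zero reward otherwise.

Call copy $a$ *isolated* if no other copy occupies an agent of $\mathcal N_{i_a}^{R+2k}$. Every location is uniform, so by (7) isolation fails with probability at most $2N_Rd^Ln_{R+2k}/N\le10^{-4}$. Isolated copies have distinct root locations. The loss of an agent depends only on the rewards within distance $k$ and the outputs within distance $2k$. So for an isolated copy, and for the same seed and broadcast, the loss of $i_a$ is the same on $I$ and on $I^{(a)}$.

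Fix the seed, and let $\mathsf b$ be the server's broadcast on $I$. Since the copies are independent, the mutual informations satisfy

$$\sum_a\mathrm I(\mathsf b;\zeta^{(a)})\le B\ln2 .$$

Consider the total variation distance between the law of $(\mathsf b,\zeta^{(a)})$ and the product of its marginals. By Pinsker's and Jensen's inequalities, its average over $a$ is at most $\sqrt{B\ln2/(2N_R)}\le0.006$. Under the product law, Lemma D.3 applies to each value of $\mathsf b$. As losses lie in $[0,1]$, on the instance $I$ we have

$$\frac1{N_R}\,\mathbb E\sum_{a\text{ isolated}}\mathrm{loss}_{i_a}\ge0.048-0.006-0.0001>0.04 .$$

Now average over the seed and apply Fubini's theorem. Some realization of the copies gives an instance and at most $N_R$ distinct agents whose expected losses sum to at least $0.04N_R$. At least $0.02N_R$ of these agents have expected loss above $0.02$. This proves Theorem 5.2 and Corollary 5.4. ∎

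## E Proof of Proposition 5.5

*The instance.* Choose $o$ so that $U:=\mathcal N_o^r$ has $n_r$ agents, and take a breadth-first tree on $U$ rooted at $o$. Write $\mathrm{ch}(j)$ for the children of $j$ and $j^-$ for its parent. Let $\Theta_j$ be the unit disc in $\mathbb C$. The actions are the fourth roots of unity, with

$$\pi_{\theta_j}(a)=\tfrac14\big(1+\tfrac12\operatorname{Re}(\theta_j\bar a)\big).$$

Then $\mathbb E[A_j]=\theta_j/4$, and Assumption 2.2 holds with $L_\psi=1$. Agents outside $U$ have zero reward. For $j\in U$, put

$$r_j(a):=4^{|\mathrm{ch}(j)|-\Delta}\operatorname{Re}\Big(\bar a_j\prod_{u\in\mathrm{ch}(j)}a_u\Big),\qquad\text{so that}\qquad F=A\sum_{j\in U}\operatorname{Re}\Big(\bar\theta_j\prod_{u\in\mathrm{ch}(j)}\theta_u\Big).$$

When $\theta_j=e^{\mathrm i\varphi_j}$ for all $j$, set $x_j:=\sum_{u\in\mathrm{ch}(j)}\varphi_u-\varphi_j$ and $x_{o^-}:=0$. Choose the initial angles, from the leaves upward, so that $x_j=\pi/6$ for all $j\in U$.

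*The dynamics.* Suppose all $\theta_j$ lie on the unit circle and all $x_j\in[0,\pi/6]$. The radial component of $\nabla_jF$ lies in $[0,2A]$. Its tangential component is $Ae_j$, where $e_j:=\sin x_j-\sin x_{j^-}$. A projected step therefore keeps $\theta_j$ on the circle and changes $\varphi_j$ by $s_je_j$, for some $0\le s_j\le\eta A\le4^{-\Delta-1}$. The new value of $x_j$ is

$$x_j+\sum_{u\in\mathrm{ch}(j)}s_u(\sin x_u-\sin x_j)+s_j(\sin x_{j^-}-\sin x_j).$$

The coefficients $s$ appearing here sum to at most one. For fixed coefficients, the expression is thus nondecreasing in each $x$ on $[0,\pi/6]$, and so it lies in $[0,\pi/6]$. By induction this description holds at all times.

A full step of size $\eta$ rotates $\theta_j$ by an angle whose sine has absolute value at least $\eta A|e_j|/3$. Hence $\|G_j\|\ge A|e_j|/3$.

*The bound.* Suppose no agent is $\epsilon$-unsettled. The quantity $\sin x_j$ is the sum of $e_u$ over the at most $r+1$ nodes on the path from $j$ to $o$. At the output time, therefore,

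$$\mathbb E\sin x_j\le3(r+1)\epsilon/A\le1/4 .$$

This gives $\mathbb E[\pi/6-x_j]\ge\mathbb E[1/2-\sin x_j]\ge1/4$ for every $j\in U$. On the other hand, $\sum_{j\in U}x_j=-\varphi_o$, and $\varphi_o$ changes by at most $1/4$ per iteration. Summing over $U$ gives $n_r/4\le T/4$. ∎
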